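# The Price of a Weak KL Penalty: Tight Policy Improvement Bounds for a Fixed Number of Offline Primitives

Claude

*Autonomous unpublished manuscript*

## Abstract

OPAL (Ajay et al., 2021) auto-encodes $c$-step segments of offline data with a KL weight $\beta<1$, and then runs offline RL with the latent labels as actions. Its policy improvement bound treats each label as a choice made before the segment began. We determine the cost of this identification at the global minimizers of the objective. Our setting is a finite MDP with infinite data, a fixed number $M\ge2$ of primitives, $c\ge2$, $\gamma^c\ge1/2$, and a sufficiently large fixed coverage constant.

Let $\varepsilon=1-\beta$ and $N=1/(1-\gamma^c)$. For OPAL's memoryless decoders on realizable data, the worst-case loss against the behavior policy is a $\Theta(\min\{1,\sqrt{\varepsilon N}\})$ fraction of the value range, even under deterministic dynamics. For decoders that see the segment's history, the fraction is $\Theta(\min\{1,\varepsilon\log(e/\varepsilon)\sqrt N\})$. The lower bounds hold for every global minimizer. In particular, for each $\beta<1$ there is a long-horizon problem on which optimizing over the labels turns near-optimal data into a near-worthless policy, although reconstruction is perfect and the encoder is the model's exact posterior.

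## 1 Introduction

Temporally extended primitives are a standard way to shorten the horizon of offline reinforcement learning (RL). In OPAL (Ajay et al., 2021), an encoder gives each segment of the data a label $z$, and a decoder learns to reproduce the segment's actions from $z$. An offline RL algorithm then learns which label to choose. To keep the decoder from ignoring $z$, the KL term of the objective receives a weight $\beta<1$. The published experiments use $\beta=0.1$.

The guarantee for this pipeline, Theorem 4.2 of Ajay et al., says that the learned policy is not much worse than the behavior policy. We call it the *OPAL bound*. Its proof assumes that the encoder is the true posterior, and goes on to treat the labelled data as a sample from an MDP whose actions are primitives. However, labels are assigned after the fact. What happened in the segments labelled $z$ need not be what happens when $z$ is executed.

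In this paper, we ask how large a discrepancy the objective itself produces. A bad labelling does not answer this question, because the objective is free to avoid it. We need instances on which *every* optimal labelling is bad, and upper bounds that follow from optimality alone.

We obtain both for finite latent spaces and infinite data. Write $\varepsilon=1-\beta$, and let $N=1/(1-\gamma^c)$ be the effective number of high-level decisions.

| Decoder | Worst-case loss as a fraction of the value range | Scale of $1-\beta$ at which the fraction becomes constant |
|---|---|---|
| Memoryless, as in OPAL | $\Theta(\min\{1,\sqrt{\varepsilon N}\})$ | $1/N$ |
| History-dependent | $\Theta(\min\{1,\varepsilon\log(e/\varepsilon)\sqrt N\})$ | $1/(\sqrt N\log N)$ |

*Table 1: Rates for $c\ge2$ and $\gamma^c\ge1/2$, with the number of primitives and a sufficiently large coverage constant held fixed. The first row assumes realizable data. See Corollary 4.3.1.*

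Thus the OPAL bound needs an additional term once its assumption on the labels is removed, and no amount of data eliminates that term. The larger rate has a cause unrelated to randomness in the environment. The objective can reuse a label with different meanings at different start states, which a memoryless decoder cannot tell apart.

We also bound what a weak penalty can gain. With history-dependent decoders, some labelling with no discrepancy at all comes within $1.5$ nats per segment of the best possible reconstruction loss.

## 2 Related Work

**Offline hierarchical RL.** Y. Yang et al. (2023) give performance bounds for offline primitives in linear MDPs, assuming that the data are generated by ground-truth latent skills. Freed et al. (2023) learn skill-conditioned world models and stress accurate posterior inference as the way to capture the causal effect of a skill. We analyze the labels that the objective selects. Theorem 4.1 shows that exact inference in the learned model does not suffice.

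**Conditioning on the future.** Paster et al. (2022) and Brandfonbrener et al. (2022) show that return-conditioned policies can mistake luck for control. The closest work is by M. Yang et al. (2023). They observe, without a quantitative bound, that OPAL-type objectives with $\beta<1$ can encode environment randomness. They prove consistency when that information is constrained to vanish, including for Markov policies with a single initial state. We give matching bounds on the effect they identified. We also show that, with several start states, memoryless decoders can fail when there is no environment randomness to encode.

**Action chunking.** Li et al. (2025) prove tight value-bias and suboptimality bounds when the label is the raw action sequence and execution is open-loop. Their bounds are in terms of an assumed consistency parameter of the data, and they give a lottery example for weakly consistent data. Our primitives are closed-loop and learned, so the degree of inconsistency has to be derived.

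**Information theory.** Identity (2) below is the rate–distortion decomposition of Alemi et al. (2018). Lemma A.2 is a form of the horizon-free bounds for causal total variation of Beiglböck and Zona (2025); we include a direct proof but do not claim the idea. Lemma A.1 uses the standard trajectory-level comparison of policies (see Foster et al., 2024). Proposition 4.4 adapts interval coding (Han and Hoshi, 1997) and one-shot log-loss arguments (Shkel and Verdú, 2018).

## 3 Preliminaries

We consider a finite MDP with rewards in $[0,1]$, discount $\gamma$ and initial state $s_{\rm init}$. Put
$$V=\frac1{1-\gamma},\qquad g=\gamma^c,\qquad N=\frac1{1-g}.$$
Logarithms are natural. We write $H$, $I$ and $h_2$ for entropy, mutual information and binary entropy.

**Data.** A segment is $\tau=(s_0,a_0,\dots,s_{c-1},a_{c-1})$. A *segment policy* $\pi$ maps each history $\xi_t=(s_0,a_0,\dots,s_t)$ to a distribution over actions. Let $\pi[\tau]=\prod_t\pi(a_t|\xi_t)$, with the same notation for prefixes. Let $T[\tau]$ be the product of the transition probabilities within $\tau$.

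As in OPAL, the data are generated by independently drawing $s_0\sim\kappa$ and a stationary policy from a distribution $\Pi$. This defines a segment policy $b[\tau]=\mathbb E_{\pi\sim\Pi}\,\pi[\tau]$, and segments starting at $s$ have law $P_s(\tau)=b[\tau]T[\tau]$. We assume that the support of $\kappa$ contains $s_{\rm init}$ and is closed under $c$-step transitions. We write $J(b)$ for the return obtained by restarting $b$ every $c$ steps. An *instance* is an MDP together with $\kappa$ and $\Pi$. It is *realizable* if $\Pi$ is supported on at most $M$ policies.

**Objective.** A *code* consists of an encoder $q(z|\tau)$, a prior $\rho(z|s_0)$ and decoders $\pi_z$, where $z\in[M]$. The encoder and prior are unrestricted. *Memoryless* decoders are arbitrary stationary policies $\pi_z(a|s)$, as in OPAL. *Recurrent* decoders are arbitrary segment policies.

For $\beta\in(0,1)$ and $\varepsilon=1-\beta$, the objective is $\mathbb E_{s\sim\kappa}\mathcal L_s$, where
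$$\mathcal L_s=R_s+\beta K_s,\qquad R_s=\mathbb E_{\tau\sim P_s,\,z\sim q}\big[-\log\pi_z[\tau]\big],\qquad K_s=\mathbb E_{\tau\sim P_s}\mathrm{KL}\big(q(\cdot|\tau)\,\|\,\rho(\cdot|s)\big).\tag{1}$$
A *minimizer* is a global minimizer within the decoder class under discussion. Minimizers exist by compactness and lower semicontinuity. Their decoders are already optimal for OPAL's fine-tuning step.

**Labelled and executed segments.** The labelled data have law $Q_s(z,\tau)=P_s(\tau)q(z|\tau)$. Drawing a label from the prior and executing it gives $G_s(z,\tau)=\rho(z|s)\pi_z[\tau]T[\tau]$. Their *discrepancy* is $\Delta_s=\mathrm{KL}(Q_s\|G_s)$, and we put $\Delta=\mathbb E_\kappa\Delta_s$.

With $h_s=\mathbb E_{P_s}[-\log b[\tau]]$, we have $\Delta_s=R_s+K_s-h_s$. Hence
$$\mathcal L_s=h_s-\varepsilon K_s+\Delta_s=\beta h_s+\varepsilon R_s+\beta\Delta_s.\tag{2}$$
At a minimizer, $\rho(\cdot|s)$ is the label marginal of $Q_s$, so $K_s=I(Z;\tau)\le\log M$.

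**Task policies.** A task policy $\psi(z|s)$ picks a label in the support of $\rho(\cdot|s)$ every $c$ steps. Its true return $J(\psi)$ is obtained by executing $\pi_z$. Its *relabelled return* $\hat J(\psi)$ is obtained by drawing the segment from $Q_s(\cdot|z)$ instead. In both cases, $s_c$ follows the true transition from $(s_{c-1},a_{c-1})$. Offline RL on infinitely many labelled segments sees $\hat J$, and $\hat J(\rho)=J(b)$.

Let $\hat d^\psi$ be the normalized $g$-discounted occupancy of segment start states in the relabelled process. We call $\psi$ *$C$-covered* if
$$\hat d^\psi(s)\,\psi(z|s)\le C\,\kappa(s)\,\rho(z|s)\qquad\text{for all }s,z.$$

## 4 Policy Improvement with Learned Primitives

In this section, we state the lower bounds, then the matching upper bounds, and finally the limit on reconstruction. The constructions are in Section 5 and all proofs are in Appendix A.

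### 4.1 Lower bounds for every minimizer

**Definition 1.** An instance is **$(\Gamma,C)$-misleading** for a decoder class if, for every minimizer:

1. every $\psi$ with $\hat J(\psi)\ge\max\hat J-\Gamma$ has $J(\psi)\le J(b)-\Gamma$;
2. some maximizer $\psi^\circ$ of $\hat J$ is $C$-covered and satisfies $\psi^\circ\le4\rho$.

The second condition rules out poor coverage as the explanation. It also extends the conclusion to the idealized CQL policy used in the OPAL bound. That policy maximizes $\hat J(\psi)-\alpha N\,\mathbb E_{\hat d^\psi}\chi^2(\psi\|\rho)$ (Kumar et al., 2020). Since $\chi^2(\psi^\circ\|\rho)\le3$, it loses at least $\Gamma$ whenever $\alpha\le\Gamma/(3N)$.

**Theorem 4.1.** *There is a universal constant $k>0$ with the following property. Let $\beta\in(0,1)$, $M\ge2$, $c\ge2$ and $\gamma^c\ge1/2$. Then some instance with a single stationary behavior policy is $(\Gamma,8)$-misleading for both decoder classes, with*
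$$\Gamma=kV\min\big\{1,\ \varepsilon\log(e/\varepsilon)\sqrt N\big\}.$$
*On this instance, every minimizer has zero reconstruction loss, has the exact posterior $q(z|\tau)=G_s(z|\tau)$ on the data, and has primitives that can implement an optimal policy.*

Better reconstruction, better inference and more expressive primitives therefore cannot restore the guarantee. For fixed $\beta$, almost the whole return can be lost.

**Corollary 4.1.1.** *For every $\beta\in(0,1)$, $M\ge2$, $c\ge2$ and $\zeta\in(0,1)$, there are a discount $\gamma$ and an instance with $J(b)\ge(1-\zeta)V$ such that, for every minimizer in either class, every maximizer $\psi$ of $\hat J$ has $J(\psi)\le\zeta V$.*

Theorem 4.1 needs random transitions. Under deterministic dynamics, every $Q_s(\cdot|z)$ is the law of a segment policy, so recurrent minimizers have $\Delta=0$. Memoryless decoders have no such protection.

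**Theorem 4.2.** *For every $M\ge2$ there is $k_M>0$ with the following property. Let $\beta\in(0,1)$, $c\ge2$, $\gamma^c\ge1/2$ and $C\ge10240M$. Then some instance with deterministic dynamics and two behavior policies is $(\Gamma,C)$-misleading for memoryless decoders, with*
$$\Gamma=k_MV\min\big\{1,\ \sqrt{C\varepsilon N}\big\}.$$

### 4.2 Matching performance bounds

We now bound the discrepancy using only the optimality of the code.

**Theorem 4.3.** *For every minimizer and every $C$-covered $\psi$,*
$$J(\psi)-J(b)\ \ge\ \hat J(\psi)-\hat J(\rho)-V\sqrt{CN\Delta/2}.$$
*Moreover:*

*(a) For memoryless decoders on a realizable instance, $\Delta\le\varepsilon\log M$.*

*(b) For recurrent decoders on any instance, $\Delta\le\min\{25\varepsilon^2\log^2(eM/\varepsilon),\ 3\varepsilon/(2\beta)\}$.*

Neither bound on $\Delta$ depends on $c$ or on the numbers of states and actions. The square in (b) comes from repairing the code. A recurrent code with discrepancy $\Delta$ is within $O(\sqrt\Delta)$ in total variation of one with none, and the repair loses about $\sqrt\Delta\log(1/\Delta)$ nats of information. By (2), the objective charges only $\varepsilon$ for each of those nats, while it charges the full price for $\Delta$. Theorem 4.2 shows that memoryless decoders admit no comparable repair.

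**Corollary 4.3.1.** *Let $M\ge2$, $c\ge2$ and $\gamma^c\ge1/2$. Take the supremum of $J(b)-J(\psi)$ over realizable instances, minimizers, and $C$-covered policies with $\hat J(\psi)\ge J(b)$. It equals*

- *$\Theta_M\big(V\min\{1,\sqrt{C\varepsilon N}\}\big)$ for memoryless decoders, if $C\ge10240M$;*
- *$\Theta_{M,C}\big(V\min\{1,\varepsilon\log(e/\varepsilon)\sqrt N\}\big)$ for recurrent decoders, if $C\ge8$.*

*The second statement also holds without realizability.*

This follows from the three theorems, the trivial bound $V$, and $\log(eM/\varepsilon)\le(1+\log M)\log(e/\varepsilon)$.

### 4.3 What a weak penalty can gain

The reason for choosing $\beta<1$ is better reconstruction. The next result limits that benefit.

**Proposition 4.4.** *Let $R_s^*=\mathbb E_{P_s}\big[\big(\log\frac1{Mb[\tau]}\big)_+\big]$. Every code has $R_s\ge R_s^*-\log2$. Some recurrent code has $\Delta_s=0$ and $R_s\le R_s^*+2/e$ for all $s$.*

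By (2), the latter code is optimal at $\beta=1$. For recurrent decoders, breaking ties at $\beta=1$ in favor of reconstruction therefore gives labels with no discrepancy. Its reconstruction loss is within $1.5$ nats per segment of that of any code.

## 5 Hard Instances

Both lower bounds repeat a small *gadget* whose labels appear to control a random walk. Throughout, $\mathcal A=[M]$. Fix $\sigma\in\{-1,0,1\}^M$ with $\lfloor M/2\rfloor$ entries equal to $1$ and $\lfloor M/2\rfloor$ entries equal to $-1$. At an *idle* state, actions have no effect and the behavior plays action 1.

### 5.1 From a biased label to a bad policy

**Description:** A gadget starts at a state $u$ and, in exactly $c$ steps, produces an integer increment $X\in[-2,2]$ that takes two possible values. It is padded to length $c$ with idle states that record $X$. It may have a second start state, used only in the data. Let $\eta$ be the share of its $\kappa$-mass that lies on $u$.

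Let $\ell=\lceil10\sqrt N\rceil$ and $0<\mu\le3/\sqrt N$. The MDP has the following parts.

- At $s_{\rm init}$, action 2 leads through idle states to $u_0$ at time $c$. Every other action leads in the same way to a *safe* state. This first segment pays nothing.
- The safe state is idle and absorbing. It pays $\frac12+\frac{\mu N}{32\ell}$ per step.
- For each integer $|y|<\ell$, a separate copy of the gadget leads from $u_y$ to $u_{y+X}$. It pays $\frac12+\frac y{4\ell}$ per step.
- For $\ell\le|y|\le\ell+1$, the state $u_y$ is idle and absorbing. It pays $\frac12+\frac y{4\ell}$ per step.

**Baseline:** At $s_{\rm init}$, every behavior policy plays actions 1 and 2 with equal probability.

**Results:** The parts share no states, so a minimizer solves each part separately, whatever positive masses $\kappa$ gives to the parts. Idle steps contribute no loss at a minimizer, and we omit them from calculations.

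**Lemma 5.1.** *Let $g\ge1/2$. Suppose that the following hold at $u$ for every minimizer of the gadget's objective.*

1. *The law of $(Z,X)$ under $Q_u$ is always the same up to renaming labels, and $\mathbb E X=0$.*
2. *The largest value of $\mathbb E_{Q_u}[X|z]$ is $\mu$. The labels attaining the largest value have prior mass at least $1/4$, as do those attaining the smallest.*
3. *Executing any label gives $|\mathbb EX|\le\mu/64$.*

*Then, for suitable masses of the parts, the instance is $(\mu V\sqrt N/6000,\ 8/\eta)$-misleading.*

### 5.2 Labels that predict a coin

**Description:** The state $u$ is idle and $\eta=1$. The environment draws $X=\pm1$ uniformly and moves to a state that displays $X$. There the agent takes an action $A$, which has no effect.

**Baseline:** Given $X=x$, the behavior plays $a$ with probability $m_x(a)/M$, where
$$m_+(a)=1+\delta\sigma_a,\qquad m_-(a)=1.$$

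**Results:** A label independent of the coin would incur a small reconstruction error. Entropy has infinite slope at zero error, and this makes the objective prefer to leak the coin.

**Lemma 5.2.** *If $0<\delta\le\varepsilon\log(e/\varepsilon)/20$, then at every minimizer in either class, and for each value of $X$, the label is a bijective function of $A$.*

### 5.3 Labels with two meanings

**Description:** There are two start states, $u$ and $v$, with shares $\eta$ and $1-\eta$. From either one, any action $A$ leads to a common state $o$. At $o$, action 2 gives $X=2$ and every other action gives $X=-1$. Let $B$ be the indicator of playing action 2 at $o$.

**Baseline:** The distribution $\Pi$ is uniform on two policies, indexed by $w=\pm1$:
$$\pi^w(a|u)=\frac{1+w\sigma_a}M,\qquad \pi^w(a|v)=\frac1M,\qquad \pi^w(2|o)=1-\pi^w(1|o)=\frac13+w\delta.$$
Thus $A$ is uniform from both starts. The probability of $B=1$ given $A=a$ is $p_u(a)=\frac13+\delta\sigma_a$ from $u$, and $p_v(a)=\frac13$ from $v$.

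**Results:** The objective uses the labels to encode $A$. From $u$, the label then predicts $B$ in the data. But the decoder at $o$ is fitted mostly to segments from $v$, where $A$ says nothing about $B$.

**Lemma 5.3.** *There is $\nu=\nu_M\in(0,1/12]$ with the following property. Suppose that*
$$0<\eta\le\frac1{1280M},\qquad 0<\delta\le\frac{\nu}{25\sqrt M}\min\big\{1,\sqrt{\varepsilon/\eta}\big\}.$$
*Then, at every memoryless minimizer, the label at $u$ is a bijective function of $A$, and $|\pi_z(2|o)-\frac13|\le\delta/64$ for every $z$.*

## 6 Discussion

For a fixed number of primitives, we determined how the worst-case cost of OPAL's relabelling depends on the KL weight, the discount and the segment length. The cost persists with infinite data, and its order depends on whether the decoder has memory.

The sharp dependence on $M$ remains open, as does the dependence on $C$ for recurrent decoders. Our hard instances depend on $M$, which is unavoidable in the recurrent case. Once $M$ is large enough to list all deterministic segment policies, writing $b$ as their mixture gives $R_s=\Delta_s=0$, and (2) forces every minimizer to do the same. We do not treat continuous latents with Gaussian encoders, and these worst-case results do not contradict OPAL's experiments.

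# Appendix A: Proof of Theorems

Throughout, $\mathsf n$ is an independent random index with $\Pr(\mathsf n=j)=(1-g)g^j$ for $j\ge0$.

## A.1 Amplifying the bias

**Proof of Lemma 5.1.** At $s_{\rm init}$, labelling by the action gives $R_s=\Delta_s=0$. By (2), every minimizer has these values too. So each label used there determines the action, and the decoder reproduces it. A task policy therefore enters the walk with the same probability $p$ in the true and relabelled processes.

Let $Y_j$ be the position after $j$ segments of the walk. In either process, the value at $u_0$ is
$$\frac V2+\frac V{4\ell}\,\mathbb EY_{\mathsf n},\qquad\text{where}\quad \mathbb EY_{\mathsf n}=\sum_{j\ge0}g^{j+1}\,\mathbb E[Y_{j+1}-Y_j].$$
Put $W=\mu VN/(16\ell)$. The safe state has value $V/2+W/2$. The behavior's value at $u_0$ is $V/2$. By hypothesis 3, the true value at $u_0$ of any task policy is at most $V/2+W/16$.

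In the relabelled process, suppose that we always choose a label of drift $\mu$. The increments have variance at most 4, and $\mu N\le3\sqrt N$. By Kolmogorov's inequality, the walk is absorbed by time $N$ with probability at most $4N/(7\sqrt N)^2=4/49$. Hence
$$\mathbb EY_{\mathsf n}\ge\frac{45}{49}\,\mu\sum_{j=0}^{\lfloor N\rfloor}g^{j+1}\ge\frac{45}{49}\cdot\frac{\mu N}2\,(1-e^{-1})\ge\frac{\mu N}4.$$
So the optimal relabelled value at $u_0$ is at least $V/2+W$.

It follows that $\hat J(\psi)\le\max\hat J-g(1-p)W/2$. If $\hat J(\psi)\ge\max\hat J-gW/8$, then $p\ge3/4$, and
$$J(b)-J(\psi)\ge g\Big(\frac W4-\frac W8-\frac W{16}\Big)=\frac{gW}{16}\ge\frac{\mu V\sqrt N}{6000}.$$
The last step uses $g\ge1/2$ and $\ell\le11\sqrt N$. This proves the first condition of Definition 1.

For the second condition, note that $X$ takes two values. The relabelled action value at $u_y$ is therefore affine in $\mathbb E[X|z]$, so one of the two extreme classes of labels is optimal. Let $\psi^\circ$ be $\rho$ conditioned on that class. At $s_{\rm init}$, condition $\rho$ on entering the walk, and elsewhere put $\psi^\circ=\rho$. Then $\psi^\circ$ maximizes $\hat J$, and $\psi^\circ\le4\rho$.

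By hypothesis 1, we can choose the classes so that $\hat d^{\psi^\circ}$ depends neither on the minimizer nor on the masses of the parts. Give each part a positive mass that is at least half of its occupancy. Then $\psi^\circ$ is $(8/\eta)$-covered. ∎

## A.2 The lower bound for both decoder classes

**Proof of Lemma 5.2.** In either class, optimizing the decoder and prior for a given encoder yields
$$\mathcal L_u=H(A|X,Z)+\beta I(Z;X,A)=\beta H(A|X)+\varepsilon H(A|X,Z)+\beta I(Z;X).$$

*Step 1: a separable form of the objective.* Define $n_x(z)=M\,Q(z|x)$, $\omega(n)=n\log n-n+1$, and
$$D_x(a)=H(Z|x,a)+\sum_zq(z|x,a)\,H(A|x,z).$$
The chain rule gives
$$H(A|X,Z)=\tfrac12\big[H(A|X,Z)+H(Z|X,A)\big]+\tfrac12\big[H(A|X)-H(Z|X)\big].$$
The first bracket is $\mathbb E D_X(A)$. Also, $\log M-H(Z|x)=\frac1M\sum_z\omega(n_x(z))$. So, up to a constant independent of the encoder,
$$M\mathcal L_u=\frac\varepsilon4\sum_{x,a}m_x(a)D_x(a)+\sum_z\Phi\big(n_+(z),n_-(z)\big),\tag{3}$$
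where
$$\Phi(n,n')=\frac\beta2\Big[n\log\frac{2n}{n+n'}+n'\log\frac{2n'}{n+n'}\Big]+\frac\varepsilon4\big[\omega(n)+\omega(n')\big].$$
For the encoder $Z=A$, expression (3) equals $\sum_a\Phi(m_+(a),1)$.

The function $\Phi$ is convex and nonnegative, and $\Phi(1,1)=0$. Note that $\delta\le1/20$. At any point $(n,1)$ with $|n-1|\le\delta$, both partial derivatives have absolute value at most $\beta\delta/2+\varepsilon\delta/2=\delta/2$. In particular, $\Phi(m_+(a),1)\le\delta^2/2$.

*Step 2: small entropy forces a matching.* Define $t_x(a)\in[0,\delta]$ by
$$h_2(t_x(a))=\min\{h_2(\delta),\,2D_x(a)\}.$$
Then
$$D_x(a)\ge\tfrac12\,t_x(a)\log(1/\delta).\tag{4}$$
Call $(x,a)$ *clean* if $t=t_x(a)<\delta$.

A distribution of entropy at most $h_2(t)$, where $t<1/2$, has an atom of mass at least $1-t$. So a clean pair has a label $z=z_x(a)$ with $q(z|x,a)\ge1-t$. For this label,
$$H(A|x,z)\le D_x(a)/(1-t)\le h_2(t),$$
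so some action $a^*$ has $Q(a^*|x,z)\ge1-t$. If $a^*\ne a$, then
$$M\,Q(z,a^*|x)\ge19\,M\,Q(z,a|x)\ge19\,(0.95)^2>1+\delta,$$
which is impossible. Thus $a^*=a$, and $z_x$ is injective on clean actions.

The number $M\,Q(z,a|x)$ lies between $(1-t)\max\{n_x(z),m_x(a)\}$ and $\min\{n_x(z),m_x(a)\}$. Therefore
$$|n_x(z_x(a))-m_x(a)|\le2t_x(a).\tag{5}$$

*Step 3: comparison with $Z=A$.* Call $a$ *matched* if $(+,a)$ is clean and $z_+(a)=z_-(a')$ for some clean pair $(-,a')$. There are only $M$ labels. So the number of unmatched actions is at most the number of unclean pairs.

For a matched $a$ with label $z$, convexity and (5) give
$$\Phi(n_+(z),n_-(z))\ge\Phi(m_+(a),1)-\delta\big(t_+(a)+t_-(a')\big).$$
For each unmatched $a$, charge $\Phi(m_+(a),1)\le\delta^2/2$ to a distinct unclean pair, for which $t=\delta$. Since $\Phi\ge0$,
$$\sum_z\Phi(n_+(z),n_-(z))\ge\sum_a\Phi(m_+(a),1)-\delta\sum_{x,a}t_x(a).$$
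By (4) and $m_x(a)\ge0.95$, expression (3) exceeds its value at $Z=A$ by at least
$$\Big(\frac\varepsilon{10}\log\frac1\delta-\delta\Big)\sum_{x,a}t_x(a).$$

Finally, $\varepsilon\log(e/\varepsilon)\le2\sqrt{\varepsilon/e}$ implies $\log(1/\delta)>\frac12\log(e/\varepsilon)$, so the coefficient above is positive. At a minimizer, every $t_x(a)$ therefore vanishes, and hence so does every $D_x(a)$. This is the claimed bijection. ∎

**Proof of Theorem 4.1.** Use the gadget of Section 5.2 with
$$\delta=\min\{\varepsilon\log(e/\varepsilon)/20,\ N^{-1/2}\}.$$
By Lemma 5.2, the label $z_+(a)$ has prior mass $(2+\delta\sigma_a)/(2M)$ and relabelled drift $\delta\sigma_a/(2+\delta\sigma_a)$. Each extreme class has mass at least $\frac13(1-\delta/2)>\frac14$. The executed drift is always zero. Lemma 5.1 applies with $\eta=1$ and $\mu=\delta/(2+\delta)\ge\delta/3$, which gives the stated $\Gamma$.

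Given $X$, the decoders are deterministic and distinct. So $R_u=0$ and the encoder equals the model's posterior. In the remaining parts, $R_s=\Delta_s=0$, which gives the same conclusions. Going to the safe state is optimal, and some label does so. ∎

**Proof of Corollary 4.1.1.** Use the same gadget with $\delta=\varepsilon\log(e/\varepsilon)/20$. Choose an integer $\ell$ with $1/(\ell+1)\le\zeta$ and $(1+\delta)^{-\ell}<\zeta/3$. Absorb the walk at $-\ell$ and at $\ell^2$. Pay 1 at $u_{\ell^2}$, pay $1-\zeta/3$ at the safe state, and pay 0 elsewhere. Let the behavior enter the walk with probability $\zeta/3$, and give every part positive mass. The description of the minimizers is unchanged.

The true walk reaches $\ell^2$ with probability $1/(\ell+1)$. With the best labels, the relabelled walk reaches it with probability at least $1-(1+\delta)^{-\ell}>1-\zeta/3$. For $\gamma$ close enough to 1, every maximizer of $\hat J$ therefore enters the walk and earns at most $\zeta V$. Meanwhile, $J(b)\ge g(1-\zeta/3)^2V\ge(1-\zeta)V$. ∎

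## A.3 The lower bound for memoryless decoders

**Proof of Lemma 5.3.** For a joint law of $(A,B,Z)$, define
$$E=\log M-I(Z;A,B)=\big[\log M-H(Z)\big]+H(Z|A,B),\qquad t=\min_f\Pr(Z\ne f(A)),$$
where $f$ ranges over the bijections of $[M]$.

*Step 1: the choice of $\nu$.* Suppose that $A$ is uniform, that $B\sim\mathrm{Bernoulli}(1/3)$ is independent of $A$, and that $E=I(A;B|Z)=0$. Then $Z$ partitions the pairs $(a,B)$ into $M$ cells of mass $1/M$. There are $M$ pairs of mass $2/(3M)$, and no cell can hold two of them. So every cell has the form $\{(a,0),(a',1)\}$. Conditional independence forces $a=a'$, and thus $t=0$.

By compactness and continuity, there is $\nu\in(0,1/12]$, depending only on $M$, such that for uniform $A$,
$$\max_a\big|\Pr(B=1|a)-\tfrac13\big|\le\nu\quad\text{and}\quad E+I(A;B|Z)\le\nu\quad\Longrightarrow\quad t\le\frac1{10M}.\tag{6}$$

*Step 2: two bounds on the discrepancy.* Fix a minimizer, and let $E_s,t_s$ refer to $Q_s$. We may assume that the decoders play only actions 1 and 2 at $o$, since moving other mass to action 1 cannot increase the loss. Put
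$$\theta_z=\pi_z(2|o)-\tfrac13,\qquad \vartheta=\max_z|\theta_z|,\qquad \bar\theta_s(a)=\sum_zQ_s(z|a)\,\theta_z.$$
By (2), among codes whose priors are the label marginals, our code minimizes
$$F=\eta(\varepsilon E_u+\Delta_u)+(1-\eta)(\varepsilon E_v+\Delta_v).$$

The states $u$ and $v$ occur only at the start of a segment. Optimality of their decoders therefore gives $G_s(z,a)=Q_s(z,a)$. Under $G_s$, the variables $A$ and $B$ are independent given $Z$. This fact and data processing yield, respectively,
$$\Delta_s\ge I_{Q_s}(A;B|Z),\qquad \Delta_s\ge\mathbb E_a\,\mathrm{kl}\big(p_s(a)\,\big\|\,\tfrac13+\bar\theta_s(a)\big),\tag{7}$$
where $\mathrm{kl}$ is the binary relative entropy and $a$ is uniform.

*Step 3: the labels at $v$.* Consider the code with $Z=A$ at both starts and $\theta\equiv0$. It has $F=\eta D_0$, where
$$D_0=\mathbb E_a\,\mathrm{kl}\big(p_u(a)\,\|\,\tfrac13\big)\le5\delta^2.$$
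So our minimizer has $F\le\eta D_0$. The hypotheses give $M\eta\delta^2\le\nu\varepsilon/625$, and hence
$$E_v+\Delta_v\le10\eta\delta^2/\varepsilon\le\nu.$$
By (6) and (7), $t_v\le1/(10M)$.

Thus, at $v$, each action receives its matched label with probability at least $9/10$. For the action matched to a label with $|\theta_z|=\vartheta$, this gives $|\bar\theta_v(a)|\ge\vartheta/2$. Pinsker's inequality and (7) then give $\Delta_v\ge\vartheta^2/(2M)$.

*Step 4: the decoder at $o$.* The function $x\mapsto\mathrm{kl}(p_u(a)\|\frac13+x)$ is convex, and its slope at zero is at most $5\delta$ in absolute value. So (7) gives $\Delta_u\ge D_0-5\delta\vartheta$. Substituting into $F\le\eta D_0$,
$$\eta\varepsilon E_u+\frac{\vartheta^2}{4M}\le5\eta\delta\vartheta.$$
It follows that
$$\vartheta\le20M\eta\delta\le\delta/64,\qquad E_u\le100M\eta\delta^2/\varepsilon\le\nu/2.$$
Also $\Delta_u\le D_0\le\nu/2$. By (6) and (7), $t_u\le1/(10M)$.

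*Step 5: the labels at $u$ are exact.* Let $f$ attain $t_u$. Each pair $(a,B)$ has mass at least $1/(4M)$, so $f(a)$ is its most likely label. A distribution with largest mass $p$ has entropy at least $1-p$. Hence $E_u\ge H(Z|A,B)\ge t_u$.

Now change the code at $u$ only: use $Z=f(A)$, the uniform prior, and the corresponding deterministic first action. The new code has $E'_u=0$ and
$$\Delta'_u=\mathbb E_a\,\mathrm{kl}\big(p_u(a)\,\|\,\tfrac13+\theta_{f(a)}\big).$$
On $|x|\le\delta$, the function in Step 4 is $12\delta$-Lipschitz. Moreover, $\mathbb E_a|\bar\theta_u(a)-\theta_{f(a)}|\le2\vartheta t_u$. Optimality and (7) give
$$\varepsilon t_u\le\varepsilon E_u\le\Delta'_u-\Delta_u\le24\,\delta\vartheta\,t_u\le480M\eta\delta^2\,t_u.$$
Since $480M\eta\delta^2<\varepsilon$, we conclude that $t_u=0$. ∎

**Proof of Theorem 4.2.** Use the gadget of Section 5.3 with
$$\eta=\frac8C,\qquad \delta=\frac{\nu}{25\sqrt M}\min\big\{N^{-1/2},\sqrt{\varepsilon/\eta}\big\}.$$
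By Lemma 5.3, the label $f(a)$ has prior mass $1/M$ and relabelled drift $3\delta\sigma_a$ at $u$. Each extreme class has mass at least $1/3$. The executed drift of label $z$ is $3\theta_z$, which is at most $3\delta/64$ in absolute value.

Lemma 5.1 applies with $\mu=3\delta$. It gives a $(\Gamma,C)$-misleading instance with
$$\Gamma=\frac{\nu V}{50000\sqrt M}\min\big\{1,\sqrt{C\varepsilon N/8}\big\}.$$
All transitions of this instance are deterministic. ∎

## A.4 Performance bounds

**Lemma A.1.** *At a minimizer, every $C$-covered $\psi$ satisfies $|J(\psi)-\hat J(\psi)|\le V\sqrt{CN\Delta/2}$.*

*Proof.* Let $U_j=\sum_{t<c}\gamma^tr_{jc+t}$. In either process, the return is $\mathbb E[NU_{\mathsf n}]$, and $NU_{\mathsf n}\in[0,V]$.

Compare the two joint laws of $\mathsf n$ and the labelled segments $0,\dots,\mathsf n$. By the chain rule, the relative entropy of the relabelled law with respect to the true law is
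$$N\sum_{s,z}\hat d^\psi(s)\,\psi(z|s)\,\mathrm{KL}\big(Q_s(\cdot|z)\,\|\,G_s(\cdot|z)\big)\le CN\Delta.$$
Pinsker's inequality completes the proof. ∎

**Lemma A.2.** *Fix $s$ and a code. There are recurrent decoders $\pi'_z$ such that $Q'(z,\tau)=\rho(z|s)\pi'_z[\tau]T[\tau]$ has segment marginal $P_s$ and satisfies $\mathrm{TV}(Q_s,Q')\le5\sqrt{\Delta_s}$.*

*Proof.* Write $\rho_z=\rho(z|s)$ and $\bar\pi[\cdot]=\sum_z\rho_z\pi_z[\cdot]$. For each prefix, let $w$ be the minimum of $b[\cdot]/\bar\pi[\cdot]$ over that prefix and all its predecessors. The ratio is 1 at the start, and we read it as $+\infty$ when the denominator vanishes. Put $f_z=\rho_z\pi_z[\cdot]\,w$.

We construct numbers $F_z\ge f_z$ with $\sum_zF_z=b[\cdot]$ at every prefix, starting from $F_z=\rho_z$. State transitions leave all these quantities unchanged. At a history $\xi$, define the slacks
$$x_z=F_z(\xi)-\sum_af_z(\xi,a),\qquad y_a=b[\xi,a]-\sum_zf_z(\xi,a).$$
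The $x_z$ are nonnegative because $w$ never increases. The $y_a$ are nonnegative because $w\le b/\bar\pi$. Both families have the same total $S$. Set
$$F_z(\xi,a)=f_z(\xi,a)+x_zy_a/S,$$
dropping the last term if $S=0$.

This preserves both invariants and gives $\sum_aF_z(\xi,a)=F_z(\xi)$. So $\pi'_z(a|\xi)=F_z(\xi,a)/F_z(\xi)$ is a segment policy, defined arbitrarily where the denominator vanishes. The law $Q'$ has segment marginal $P_s$. Since $Q'\ge wG_s$, we have $\mathrm{TV}(Q',G_s)\le\mathbb E_{G_s}[1-w(\tau)]$.

Let $\Lambda_t$ be the ratio $b/\bar\pi$ after $t$ actions. Under $G_s$, it is a nonnegative supermartingale, so $(1-\sqrt{\Lambda_t})_+$ is a submartingale. The final second moment of this submartingale is at most
$$\sum_\tau\big(\sqrt{G_s(\tau)}-\sqrt{P_s(\tau)}\big)^2\le\sum_\tau P_s(\tau)\log\frac{P_s(\tau)}{G_s(\tau)}\le\Delta_s.$$
Doob's $L^2$ inequality now gives
$$\mathbb E_{G_s}[1-w]\le2\,\mathbb E_{G_s}\max_t\big(1-\sqrt{\Lambda_t}\big)_+\le4\sqrt{\Delta_s}.$$
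Adding $\mathrm{TV}(Q_s,G_s)\le\sqrt{\Delta_s/2}$ proves the lemma. ∎

**Proof of Proposition 4.4.** Put $m(\tau)=Mb[\tau]$ and $p(\tau)=\max_z\pi_z[\tau]\le1$. Then
$$\mathbb E_{P_s}[p/m]\le\frac1M\sum_z\sum_\tau\pi_z[\tau]T[\tau]=1,$$
so $\mathbb E_{P_s}[p/\min\{1,m\}]\le2$. By Jensen's inequality, $R_s\ge\mathbb E[-\log p]\ge R_s^*-\log2$.

For the construction, assign the interval $[0,1)$ to the start state. Split the interval of each history $\xi$ into subintervals of lengths $b[\xi,a]$, and pass each subinterval unchanged to every possible next state. Let $\mathcal I_\tau$ be the interval of $\tau$. Then
$$\pi_z[\tau]=M\,\Big|\mathcal I_\tau\cap\big[\tfrac{z-1}M,\tfrac zM\big)\Big|$$
defines segment policies whose uniform mixture is $b$. With the uniform prior and the posterior as encoder, $\Delta_s=0$.

The reconstruction loss on $\tau$ is $-\frac1m\sum_z\pi_z[\tau]\log\pi_z[\tau]$. At most two of the numbers $\pi_z[\tau]$ lie strictly between 0 and 1. So the loss is at most $2/e$ if $m>1$. If $m\le1$, at most two of them are nonzero, and the loss is at most $\log(1/m)+\log2$. Since $\log2<2/e$, the claim follows. ∎

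**Proof of Theorem 4.3.** The first inequality follows from Lemma A.1 and $\hat J(\rho)=J(b)$.

For (a), take the behavior policies as decoders, their weights as the prior, and the posterior as the encoder. This code has $\Delta=0$, so by (2) its objective is at most $\mathbb E_\kappa h_s$. A minimizer therefore satisfies $\Delta\le\varepsilon\,\mathbb E_\kappa K_s\le\varepsilon\log M$.

For (b), recurrent decoders see $s_0$, so a minimizer minimizes each $\mathcal L_s$ separately. Compare it with the code of Proposition 4.4, using the second form of (2). This gives
$$\beta\Delta_s\le\varepsilon(\log2+2/e)\le3\varepsilon/2.$$

Next, compare it with the law $Q'$ of Lemma A.2, using the posterior of $Q'$ as the encoder. That code has zero discrepancy. The laws $Q_s$ and $Q'$ have the same label marginal and the same segment marginal.

Let $t=\mathrm{TV}(Q_s,Q')$, and couple their labels $Z,Z'$ given $\tau$ so that $\Pr(Z\ne Z')=t$. By Fano's inequality,
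$$I(Z;\tau)-I(Z';\tau)=H(Z'|\tau)-H(Z|\tau)\le H(Z'|Z)\le t\log(eM/t).$$
The first form of (2) then gives $\Delta_s\le\varepsilon\,t\log(eM/t)$.

If $t<\varepsilon$, monotonicity of $t\log(eM/t)$ gives $\Delta_s\le\varepsilon^2\log(eM/\varepsilon)$. If $t\ge\varepsilon$, then $t\le5\sqrt{\Delta_s}$ gives $\Delta_s\le5\varepsilon\sqrt{\Delta_s}\log(eM/\varepsilon)$. In both cases, $\Delta_s\le25\varepsilon^2\log^2(eM/\varepsilon)$. Averaging over $s\sim\kappa$ completes the proof. ∎
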